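# Heat Kernel Regression from Lower-Dimensional Inputs: A Phase Transition at Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms built on the heat kernel of a compact $m$-dimensional manifold recover a target function and all its derivatives at a nearly parametric rate when the inputs are uniformly distributed. We determine how much of the manifold the inputs have to visit. Let the manifold be analytic, and let the inputs be confined to an arbitrarily small analytic piece of dimension $q$. For almost every piece there is a phase transition at $q=m/2$. If $q>m/2$, the unmodified algorithms recover the target on the entire manifold, in every $C^r$ norm, with squared error $n^{-1}\exp(O((\log n)^{m/(2q)}))$. This is minimax optimal up to the constant in the exponential. If $q<m/2$, no estimator achieves any polynomial rate. On the piece itself the minimax risk has order $(\log n)^{\min\{q,m/2\}}/n$. Above the threshold we find its exact constant, which involves the volume of the whole manifold and does not depend on the input distribution. The main tool is a sharp inequality of Lebeau–Robbiano type for sums of eigenfunctions on almost every analytic piece, in any codimension.

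## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample from a distribution $P$ on $\mathcal M\times\mathbb R$, where $\mathcal M\subset\mathbb R^d$ is a compact manifold of dimension $m$. Write $\nu$ for the law of the inputs. The task is to estimate a function $f^*$ on $\mathcal M$ that satisfies $\mathbb E[y\mid x]=f^*(x)$.

Spectral algorithms do this by filtering the eigenvalues of a kernel matrix. They include ridge regression, spectral cut-off and gradient flow, and for general kernels their rates are well understood in terms of the integral operator on $L^2(\nu)$ [1, 2, 11]. On a manifold, the heat kernel is a natural choice. It was studied by McRae, Romberg and Davenport [24] and by Xia and Shi [30]. The latter proved the optimal rate $(\log n)^{m/2}/n$ for targets in the power spaces $\mathcal H_t^\beta$, including the hard case $\beta<1$. They drew two conclusions: the rate is governed by the intrinsic dimension, and a single estimator recovers all derivatives of $f^*$ at the rate $n^{-1+\epsilon}$.

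That analysis, like its sequel [29], takes $\nu$ to be uniform. Data often occupy only a small region of the space on which the kernel is defined, and may have fewer degrees of freedom than that space. The eigenfunctions of the Laplacian then no longer diagonalize the problem. Results on covariate shift that use likelihood ratios [23] do not apply either, because $\nu$ is singular. Which dimension now governs the rate, and can anything be learned away from the data?

We answer both questions for analytic $\mathcal M$ and inputs $x=\Phi(z)$, where $z$ ranges over a $q$-dimensional cube and $\Phi$ is analytic and not onto. For almost every $\Phi$, the minimax squared $L^2$ risks are as follows. Here $\sigma^2$ is the noise variance and $W$ is the Weyl constant of $\mathcal M$.

| | Risk on the inputs | Risk on all of $\mathcal M$ |
|---|---|---|
| $q>m/2$ | $(1+o(1))\dfrac{\sigma^2W}{n}\Big(\dfrac{\log n}{\beta t}\Big)^{m/2}$ | $n^{-1}\exp\big(\Theta((\log n)^{m/(2q)})\big)$ |
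| $q=m/2$ | $\Theta\big((\log n)^q/n\big)$ | $n^{-1+\Theta(1/(\beta t))}$ for large $\beta t$ |
| $q<m/2$ | $\Theta\big((\log n)^q/n\big)$ | at least $\exp\big(-C(\log n)^{2q/m}\big)$ |

Our first contribution is the right-hand column. Any nearly parametric estimator on the whole manifold needs more than half of its dimensions, and almost every piece with that many is enough. For example, noisy values on a tiny six-dimensional patch of a ten-dimensional manifold determine $f^*$ and all its derivatives everywhere, at the rate $n^{-1+o(1)}$. The spectral algorithms of [30] achieve this with a regularization parameter that uses no knowledge of $\nu$ or $q$. By comparison, extrapolating a function that is merely analytic costs a power of the noise level [8].

Our second contribution is the left-hand column. The logarithmic exponent grows with the dimension of the data until it saturates at $m/2$. Beyond that point even the leading constant is independent of the location, size and dimension of the piece.

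Our third contribution is the inequality behind both columns. If $u$ is a combination of eigenfunctions with eigenvalues at most $k^2$, then for almost every $\Phi$,
$$\|u\|_{L^2(\mathcal M)}\le \exp(Ak^{m/q})\,\|u\circ\Phi\|_{L^2},\tag{1.1}$$
and the exponent $m/q$ cannot be lowered for any piece. The heat kernel damps frequency $k$ by $e^{-tk^2}$. This outweighs the cost in (1.1) for every $t>0$ exactly when $m/q<2$.

For $q=m$, (1.1) is the inequality of Lebeau–Robbiano and Jerison–Lebeau [17, 21]; see [26] for the resulting deterministic stability estimates. It has been extended to sets of Hausdorff dimension close to $m$ [4] and, on Euclidean domains, to all sets of dimension above $m-1$ [13]. Fractal subsets of the sphere are treated in [5]. Nodal sets show that dimension $m-1$ is not sufficient by itself, and the smaller observation sets built in [13] for $m\ge2$ are Cartesian products. Estimates resembling (1.1) are also known for ordinary polynomials on certain transcendental curves and graphs [3, 7, 18]. Eigenfunctions of a general metric have no comparable algebraic structure. Our proof uses only the dimension of their span, its growth in a complex neighborhood, and a bound on sublevel sets.

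Section 2 fixes notation and collects known facts, and Section 3 states the results. Section 4 proves (1.1). Sections 5 and 6 prove the upper and lower bounds.

## 2 Preliminaries

Throughout, $\mathcal M\subset\mathbb R^d$ is a compact, connected, embedded real-analytic submanifold without boundary. It has dimension $m$ and carries the induced metric. Let $\mu$ be its uniform probability measure. Let $\{\varphi_j\}$ be a real orthonormal basis of $L^2(\mu)$ with $\Delta\varphi_j=\omega_j^2\varphi_j$, where $\Delta=-\operatorname{div}\nabla$ and $\omega_j\ge0$. For real $k\ge1$, put $E_k=\operatorname{span}\{\varphi_j:\omega_j\le k\}$, with orthogonal projection $\Pi_k$. Weyl's law states that
$$\dim E_k=(1+o(1))Wk^m,\qquad W=\frac{\operatorname{vol}\mathcal M}{(4\pi)^{m/2}\,\Gamma(m/2+1)}.\tag{2.1}$$

Fix $t>0$. The heat kernel, normalized with respect to $\mu$, and the power norms are
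$$H_t(x,x')=\sum_je^{-t\omega_j^2}\varphi_j(x)\varphi_j(x'),\qquad \|f\|_\gamma^2=\sum_je^{\gamma t\omega_j^2}\langle f,\varphi_j\rangle^2 .$$
The space $\mathcal H_t^\gamma$ consists of the functions with $\|f\|_\gamma<\infty$. Thus $\mathcal H_t^0=L^2(\mu)$, and the diffusion space $\mathcal H_t=\mathcal H_t^1$ has reproducing kernel $H_t$. Sobolev embedding gives $\|f\|_{C^r}^2\le C\sum_j(1+\omega_j^2)^{r+m}\langle f,\varphi_j\rangle^2$. Hence, for $\gamma>0$,
$$\|\Pi_kf\|_{C^r}\le Ck^{r+m}\|\Pi_kf\|_0,\qquad \|f-\Pi_kf\|_{C^r}\le Ck^{r+m}e^{-\gamma tk^2/2}\|f\|_\gamma .\tag{2.2}$$
We identify elements of $\mathcal H_t^\gamma$, $\gamma>0$, with their smooth representatives.

Let $S:\mathcal H_t\to\mathbb R^n$ be the sampling operator $Sf=(f(x_i))_i$. We give $\mathbb R^n$ the inner product $\frac1n\sum_iv_iv_i'$, and write $\|f\|_D=\|Sf\|$ and $T_D=S^*S$. The spectral algorithm is
$$f_{D,\lambda}=g_\lambda(T_D)\,\frac1n\sum_{i=1}^ny_iH_t(x_i,\cdot).$$
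The filter $g_\lambda\ge0$ is required to satisfy
$$sg_\lambda(s)\le1,\qquad\lambda g_\lambda(s)\le1,\qquad\sqrt s\,(1-sg_\lambda(s))\le\sqrt\lambda\tag{2.3}$$
for $0\le s\le\sup_xH_t(x,x)$. These are the conditions of [30] with qualification $1/2$.

We need two known facts about eigenfunctions. Let $\operatorname{pr}$ be the nearest-point projection onto $\mathcal M$, which is an analytic submersion near $\mathcal M$.

**Lemma 1.**

(a) *There are $\rho>0$ and $B\ge1$ with the following properties. The map $\operatorname{pr}$ is an analytic submersion on a neighborhood of $\mathcal M+[-8\rho,8\rho]^d$. For $x\in\mathcal M$, $k\ge1$ and $u\in E_k$, the function $u\circ\operatorname{pr}$ extends holomorphically to $\{y\in\mathbb C^d:|y-x|_\infty<8\rho\}$, with modulus at most $e^{Bk}\|u\|_0$.*

(b) *For every $\eta>0$ there is $B_\eta$ such that $\|u\|_0\le e^{B_\eta k}\int_F|u|\,d\mu$ whenever $k\geq 1$, $u\in E_k$ and $\mu(F)\ge\eta$.*

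Part (a) is the standard complexification estimate [9, 17]. It is interior analytic regularity [15, §7.5] applied to the harmonic function $\sum_j\langle u,\varphi_j\rangle\cosh(\omega_js)\varphi_j(x)$, whose $L^2$ norm on $\mathcal M\times(-1,1)$ is at most $Ce^k\|u\|_0$. Part (b) is [4, Theorem 1].

Let $1\le q\le m$ and $Q=[-1,1]^q$. Both $dz$ and $|\cdot|$ denote normalized Lebesgue measure on $Q$. A *generator* is a real-analytic map $\Phi$ from a neighborhood of $Q$ into $\mathcal M$. Let $\mathcal P_L$ be the polynomials on $Q$ of degree at most $L$ in each variable, so that $\dim\mathcal P_L=(L+1)^q$.

**Lemma 2.** *For every generator there are linear maps $P_L:C(\mathcal M)\to\mathcal P_L$ and constants $c,C,C_t>0$ such that, for $u\in E_k$ and $f\in\mathcal H_t$,*
$$\sup_Q|u\circ\Phi-P_Lu|\le Ce^{Bk-cL}\|u\|_0,\qquad\sup_Q|f\circ\Phi-P_Lf|\le C_te^{-cL}\|f\|_1.$$

*Proof.* By Lemma 1(a), $u\circ\Phi$ extends holomorphically to a fixed, sufficiently thin product of Bernstein ellipses, where it is bounded by $e^{Bk}\|u\|_0$. Its tensor Chebyshev coefficients therefore decay geometrically. Letting $P_Lf$ be the truncated Chebyshev series of $f\circ\Phi$ gives the first bound.

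For the second, apply the first to each term of the uniformly convergent series $f=\Pi_1f+\sum_{k\ge2}(\Pi_k-\Pi_{k-1})f$. Then use $\sum_ke^{Bk-t(k-1)^2/2}<\infty$. ∎

## 3 Main Results

**Assumption 1.** For some $\sigma>0$, $\operatorname{Var}(y\mid x)\le\sigma^2$ for $\nu$-almost every $x$.

**Assumption 2.** For some $0<\beta\le1$ and $R>0$, $\|f^*\|_\beta\le R$.

Assumption 1 is weaker than the moment condition of [30]. Assumption 2 is their source condition, and it does not involve $\nu$. We replace their uniform distribution by the following model.

**Assumption 3.** The measure $\nu$ is the law of $\Phi(z)$, where $\Phi$ is a generator and the law of $z\in Q$ dominates $c_0\,dz$ for some $c_0>0$.

Some generators must be excluded. If $\Phi(Q)$ lies in the zero set of an eigenfunction, the coefficient of that eigenfunction cannot be estimated at all. We call $\Phi$ *observable* if there is $A>0$ such that
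$$\|u\|_0\le\exp(Ak^{m/q})\,\|u\circ\Phi\|_{L^2(Q)}\qquad\text{for all }k\ge1,\ u\in E_k.\tag{3.1}$$
Our first theorem shows that an arbitrarily small random perturbation of any generator is observable. This is our meaning of "almost every", modeled on prevalence [16].

**Theorem 1.** *Let $\Phi_0$ be any generator, $0<a<1$ and $0<\varepsilon\le\rho(1-a)^q/2$. Let $\xi_\alpha$, $\alpha\in\mathbb N_0^q$, be independent and uniform on $[-1,1]^d$. Then*
$$\Phi_\xi(z)=\operatorname{pr}\Big(\Phi_0(z)+\varepsilon\sum_\alpha a^{|\alpha|}\xi_\alpha z^\alpha\Big)$$
*is almost surely observable.*

Lemma 8 below shows that the exponent $m/q$ is optimal. In the next two theorems the generator is fixed. Constants may depend on it and on the parameters of the statement, but not on $n$ or $f^*$.

**Theorem 2.** *Suppose that Assumptions 1–3 and (2.3) hold, and let $\lambda_n=(n(\log n)^m)^{-1/\beta}$. The following bounds hold for all large $n$.*

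(i) *For every generator,*
$$\mathbb E\|f_{D,\lambda_n}-f^*\|_{L^2(\nu)}^2\le\frac1n\min\Big\{C(\log n)^q,\ (1+o(1))\,\sigma^2W\Big(\frac{\log n}{\beta t}\Big)^{m/2}\Big\}.$$

(ii) *If $\Phi$ is observable and $q>m/2$, then for every $0\le\gamma<\beta$ and every integer $r\ge0$,*
$$\mathbb E\|f_{D,\lambda_n}-f^*\|_\gamma^2\le n^{-\frac{\beta-\gamma}{\beta}}\exp\big(C(\log n)^{\frac m{2q}}\big),$$
$$\mathbb E\|f_{D,\lambda_n}-f^*\|_{C^r(\mathcal M)}^2\le n^{-1}\exp\big(C(\log n)^{\frac m{2q}}\big).$$

(iii) *If $\Phi$ is observable and $q=m/2$, then $\mathbb E\|f_{D,\lambda_n}-f^*\|_0^2\le n^{-1+2A/(\beta t)+o(1)}$.*

The exponential factors in (ii) are $n^{o(1)}$. Thus, when $q>m/2$, all the powers of $n$ obtained in [30] for uniform inputs survive, with the error still measured on the whole manifold.

For the lower bounds, let $x_i\sim\nu$ and let the noise be independent $N(0,\sigma^2)$. For $\varrho\in\{\nu,\mu\}$ define
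$$\mathfrak R_n(\varrho)=\inf_{\hat f}\sup_{\|f^*\|_\beta\le R}\mathbb E\|\hat f-f^*\|_{L^2(\varrho)}^2 .$$
The infimum is over all estimators, including those that know $\nu$.

**Theorem 3.** *Under Assumption 3, the following bounds hold for all large $n$.*

(i) *If $\Phi$ is observable, then*
$$\mathfrak R_n(\nu)\ge\begin{cases}(1-o(1))\dfrac{\sigma^2W}{n}\Big(\dfrac{\log n}{\beta t}\Big)^{m/2},&q>m/2,\\[2mm] c\,(\log n)^q/n,&q\le m/2.\end{cases}$$

(ii) *For every generator with $\Phi(Q)\ne\mathcal M$ there is $A'>0$, depending only on $\mathcal M$ and $\Phi$, such that*
$$\mathfrak R_n(\mu)\ge\begin{cases}n^{-1}\exp\big(c(\log n)^{m/(2q)}\big),&q>m/2,\\ c\,n^{-\beta t/(\beta t+2A')},&q=m/2,\\ \exp\big(-C(\log n)^{2q/m}\big),&q<m/2.\end{cases}$$

Theorems 1–3 together give the table in Section 1. Since $\|\cdot\|_0\le\|\cdot\|_{C^r}$, the $C^r$ bound of Theorem 2 is also optimal up to the constant in the exponential. For $q<m/2$ we rule out every polynomial rate on $\mathcal M$, but we do not decide whether slower convergence is possible.

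Theorem 1 also has a deterministic consequence: the heat equation can be observed, in arbitrarily short time, from almost every analytic piece of dimension above $m/2$.

**Corollary 1.** *If $\Phi$ is observable and $q>m/2$, then for every $0<s_0\le1$ there is $C$ such that*
$$\|e^{-s_0\Delta}v\|_0\le C\int_0^{s_0}\|(e^{-s\Delta}v)\circ\Phi\|_{L^2(Q)}\,ds\qquad\text{for all }v\in L^2(\mu).$$

## 4 Observability Analysis

We deduce Theorem 1 from a statement about finite-dimensional spaces of holomorphic functions.

**Proposition 1.** *Fix integers $1\le q<m$ and $d\ge1$, and numbers $0<a<1$, $\varepsilon>0$ and $B\ge1$. There are $C$ and $k_0$, depending only on these, such that the following holds for every integer $k\ge k_0$.*

*Let $\Psi_\xi(z)=\Psi_0(z)+\varepsilon\sum_\alpha a^{|\alpha|}\xi_\alpha z^\alpha$, with $\Psi_0$ continuous and $\xi$ as in Theorem 1. Assume that $\Psi_\xi(Q)\subset[-1,1]^d$ for every $\xi$. Let $(V,\|\cdot\|)$ be a Euclidean space of dimension $K\le Bk^m$, consisting of functions that are holomorphic on $\{|y|_\infty<8\}$ and real at real points. Assume that every $u\in V$ satisfies*
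$$\sup|u|\le e^{Bk}\|u\|,\tag{4.1}$$
$$\operatorname{Leb}\{y\in[-2,2]^d:|u(y)|<e^{-Bk}\|u\|\}\le2^d/100.\tag{4.2}$$
*Then, with probability at least $1-k^{-2}$,*
$$\|u\circ\Psi_\xi\|_{L^2(Q)}\ge\exp(-Ck^{m/q})\|u\|\qquad\text{for all }u\in V.\tag{4.3}$$

The idea is to let a nearly worst $u$ depend polynomially on $\xi$ and to differentiate in $\xi$. Suppose that, at distance $e^{-h}$ from the piece, $u$ appears to vanish on it to order $r$. Its derivatives in $\xi$ then produce about $(rh)^q$ independent elements of $V$. This bounds $r$ at every scale, and a refinement of the count makes the bounds summable over scales.

Differentiating a family in its parameters to bound multiplicities is an idea from algebraic geometry [10]. We measure apparent multiplicity by the central index of Wiman–Valiron theory [14].

Until the end of Section 4.3, $k$ is large and constants depend only on the parameters fixed in Proposition 1.

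### 4.1 Reduction to a polynomial family

A polynomial has moderate relative derivatives at most points. Gaussian versions of this fact are due to Kane [19] and to Kelley and Meka [20]. We prove the version that we need.

**Lemma 3.** *Let $h$ be a real polynomial of degree at most $L$ in $J$ variables, let $\xi$ be uniform on $[-1,1]^J$, and let $0<\delta<1$. Put $\Lambda=(12JL^2/\delta)^2$. With probability at least $1-\delta$,*
$$|\partial_v^ph(\xi)|\le(\Lambda|v|)^p|h(\xi)|\qquad\text{for all }p\ge0,\ v\in\mathbb C^J.$$

*Proof.* A nonzero polynomial $g$ of one variable, of degree at most $L$ and with roots $\zeta_i$, satisfies $|g'(s)/g(s)|^{1/2}\le\sum_i|s-\zeta_i|^{-1/2}$. So the mean of $|g'/g|^{1/2}$ over $[-1,1]$ is at most $2L$.

Next let $F\not\equiv0$ be a vector-valued polynomial of one variable of degree at most $L$, and let $Z$ be a standard Gaussian vector. At any given point, with probability at least $1/2$, both $|\langle Z,F'\rangle|\ge|F'|/4$ and $|\langle Z,F\rangle|\le2|F|$. Apply the scalar bound to $\langle Z,F\rangle$ and average over $Z$. This shows that the mean of $(|F'|/|F|)^{1/2}$ is at most $12L$.

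For $p<\deg h$, apply this to the tensor $\nabla^ph$ along each coordinate direction. With Euclidean tensor norms we obtain
$$\mathbb E\big(|\nabla^{p+1}h|/|\nabla^ph|\big)^{1/2}\le12JL.$$
By Markov's inequality, each ratio exceeds $\Lambda$ with probability at most $\delta/L$. A union bound over $p$ and the inequality $|\partial_v^ph|\le|\nabla^ph||v|^p$ finish the proof. ∎

Put $N=k^{m+1}$. By (4.1) and Cauchy's estimates, each $u\in V$ differs from its Taylor polynomial of total degree $N$ by at most $e^{Bk}2^{-N}\|u\|$ on $\{|y|_\infty\le4\}$. This error is negligible in (4.1)–(4.3). After increasing $B$ by one, we may therefore assume that $V$ consists of polynomials of degree at most $N$, with (4.1) holding on $\{|y|_\infty\le4\}$.

We condition on the $\xi_\alpha$ with $|\alpha|>N$ and absorb them into $\Psi_0$. Now $\xi$ is uniform on $[-1,1]^J$ with $J\le d(N+1)^q$.

Let $e_1,\dots,e_K$ be an orthonormal basis of $V$. Define the operator $G(\xi)$ on $V$ by $\langle G(\xi)u,u\rangle=\|u\circ\Psi_\xi\|_{L^2(Q)}^2$, with $G(\xi)$ symmetric. Put
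$$G_+(\xi)=G(\xi)+e^{-2N}I,\qquad U_i(\xi)=\operatorname{adj}(G_+(\xi))\,e_i,$$
where $\operatorname{adj}$ is the adjugate. Each $U_i$ is a $V$-valued polynomial of degree at most $2N(K-1)$ with no real zeros.

It suffices to prove (4.3) for the $K$ vectors $U_i(\xi)$. Indeed, let $g$ be the least eigenvalue of $G_+$. For some $i$, the vector $u=G_+^{-1}e_i$ has norm at least $K^{-1/2}/g$. It is a multiple of $U_i$, and
$$\|u\circ\Psi_\xi\|_{L^2(Q)}^2\le\langle e_i,u\rangle\le\|u\|\le K^{1/2}g\|u\|^2.$$
Thus (4.3) for $U_i$ gives $g\ge K^{-1/2}e^{-2Ck^{m/q}}\ge2e^{-2N}$. The least eigenvalue of $G$ is then at least $g/2$, which is (4.3) with a larger constant.

For $z\in Q$, $w\in[-1,1]^d$ and $r\ge0$, define
$$h_{i,r}(\xi;z,w)=\big(\partial_w^r[U_i(\xi)]\big)(\Psi_\xi(z)).$$
This is a polynomial in $\xi$ of degree at most $2NK$, and it vanishes for $r>N$. Apply Lemma 3 with $\delta=(100K(N+1)k^2)^{-1}$, so that $\Lambda$ is bounded by a power of $k$. By Fubini's theorem and Markov's inequality, with probability at least $1-k^{-2}$ the estimates
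$$|\partial_v^ph_{i,r}(\xi;z,w)|\le(\Lambda|v|)^p|h_{i,r}(\xi;z,w)|\qquad\text{for all }i,r,p,v\tag{4.4}$$
hold outside a set of pairs $(z,w)$ of normalized measure at most $1/100$. Here $\partial_v$ acts on $\xi$.

The rest of the argument is deterministic. Fix such a $\xi$ and an index $i$. Let $U$ be a constant multiple of $U_i$ with $\|U(\xi)\|=1$, and rescale the $h_{i,r}$ accordingly. By (4.2) and Fubini's theorem, there are a vector $w$ and a set $Q_0\subset Q$ with $|Q_0|\ge0.98$ on which (4.4) holds and
$$|U(\xi)(\Psi_\xi(z)+w)|\ge e^{-Bk}.\tag{4.5}$$
Fix this $w$ and drop $i$ and $w$ from the notation. Our goal is a lower bound for $|h_0|=|U(\xi)\circ\Psi_\xi|$.

### 4.2 Bounding the order of vanishing

Let $T=C_1\log k$, with $C_1$ so large that $e^{T/2}\ge\max\{N,\Lambda d/\varepsilon\}$. In particular, $e^{-T}\le k^{-4}$. For $z\in Q_0$ and integers $j\ge1$, put
$$M_j(z)=\max_r|h_r(z)|e^{-rjT},$$
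and let $r_j(z)$ be the least index attaining the maximum. This is the apparent order of vanishing at distance $e^{-jT}$.

**Lemma 4.** *On $Q_0$ we have*
$$M_1\ge e^{-5BkT},\qquad M_{j+1}\ge M_je^{-r_jT},\qquad 12Bk\ge r_1\ge r_2\ge\cdots.$$
*Moreover, for $j\ge2$,*
$$|h_r|e^{-rjT}\le e^{-T}M_j\qquad\text{if }r>r_{j-1}\text{ or }r<r_{j+1}.\tag{4.6}$$

*Proof.* The polynomial $\sum_rh_r\zeta^r/r!=U(\xi)(\Psi_\xi(z)+\zeta w)$ is bounded by $e^{Bk}$ for $|\zeta|\le3$. Hence $|h_r|/r!\le e^{Bk}3^{-r}$. At $\zeta=1$ the terms with $r>3Bk$ contribute at most $e^{-Bk}/2$. By (4.5), some $r\le3Bk$ therefore has $|h_r|\ge e^{-2Bk}$, which gives the bound on $M_1$.

Since $r!\le N^r\le e^{rT/2}$ for $r\le N$, we also have $M_1\le e^{Bk-r_1T/2}$. Thus $r_1\le12Bk$. The bound on $M_{j+1}$ follows by testing $r=r_j$.

If $r>r_{j-1}$, then
$$|h_r|e^{-rjT}\le M_{j-1}e^{-rT}\le e^{-T}M_{j-1}e^{-r_{j-1}T}\le e^{-T}M_j.$$
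This also shows that $r_j\le r_{j-1}$. If $r<r_{j+1}$, then
$$|h_r|e^{-rjT}\le M_{j+1}e^{rT}\le e^{-T}M_{j+1}e^{r_{j+1}T}\le e^{-T}M_j.\qquad∎$$

Set
$$j_*=\Big\lceil\frac{8\pi q\,(8Bk^m)^{1/q}}{aT}\Big\rceil,$$
so that $j_*\ge2$ and $j_*T\le Ck^{m/q}$. The next lemma is the central step.

**Lemma 5.** *Let $2\le j\le j_*$, $\bar r\ge1$ and $b\ge1$ be integers. The set*
$$F=\{z\in Q_0:\ r_j(z)\ge\bar r,\ \ r_{j-1}(z)-r_{j+1}(z)<b\}$$
*satisfies*
$$|F|\le\frac1{4\lceil\bar r/(2b)\rceil}\Big(\frac{j_*}{j\bar r}\Big)^q.$$

*Proof.* We may assume that $F$ is nonempty, so $\bar r\le12Bk$. Write $\theta=e^{-jT}$.

*Step 1: oscillating elements of $V$.* Let $s\in\mathbb R^q$ satisfy $|s|_1\le ajT/4$. Let $\psi$ be the Taylor polynomial of $e^{\mathrm is\cdot z}$ of total degree $N$. Since $|s|_1=o(N)$, we have $|\psi(z)-e^{\mathrm is\cdot z}|\le e^{-T}$ on $Q$.

Define $v\in\mathbb C^J$ by
$$v_\alpha=-\frac{(\mathrm is)^\alpha}{\alpha!\,\varepsilon a^{|\alpha|}}\,w,\qquad|\alpha|\le N.$$
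Then $\Psi_{\xi+\zeta v}=\Psi_\xi-\zeta\psi w$ for $\zeta\in\mathbb C$. Also $|v|\le d\varepsilon^{-1}e^{|s|_1/a}$, and therefore
$$\Lambda|v|\theta\le e^{T/2-3jT/4}\le e^{-T}.\tag{4.7}$$

For $l\ge0$, let $u_{s,l}=\partial_v^lU(\xi)$. This lies in the complexification $V_{\mathbb C}$ of $V$. Taylor expansion about $\Psi_{\xi+\zeta v}(z)$ gives the polynomial identity
$$U(\xi+\zeta v)\big(\Psi_\xi(z)+yw\big)=\sum_rh_r(\xi+\zeta v;z)\,\frac{(y+\zeta\psi(z))^r}{r!},\qquad y,\zeta\in\mathbb C.$$
For $\ell\ge0$, applying $\partial_y^\ell\partial_\zeta^l$ at $y=\zeta=0$ yields
$$(\partial_w^\ell u_{s,l})(\Psi_\xi(z))=\sum_{p=0}^l\binom lp\psi(z)^{l-p}\,\partial_v^ph_{\ell+l-p}(\xi;z).$$
By (4.4) and (4.7), $\theta^{\ell+l}|\partial_v^ph_{\ell+l-p}|\le e^{-pT}M_j$ on $Q_0$. After multiplication by $\theta^{\ell+l}$, the terms with $p\ge1$ thus contribute at most $M_j[(|\psi|+e^{-T})^l-|\psi|^l]$. For $l\le12Bk$ we conclude that, uniformly in $\ell$ and $z\in Q_0$,
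$$\theta^{\ell+l}(\partial_w^\ell u_{s,l})(\Psi_\xi(z))=\theta^{\ell+l}h_{\ell+l}(z)\,e^{\mathrm ils\cdot z}+O(ke^{-T})M_j(z).\tag{4.8}$$

*Step 2: separating the orders.* Let
$$\mathcal L=\{\bar r-bp:\ p\in\mathbb Z,\ 0\le p<\bar r/(2b)\}.$$
This set has $\lceil\bar r/(2b)\rceil$ elements. They lie in $(\bar r/2,\bar r]$ and are at least $b$ apart. Give $\mathcal L$ the counting measure, and define a linear map $\mathcal A:V_{\mathbb C}\to L^2(Q\times\mathcal L)$ by
$$(\mathcal Au)(z,l')=\frac{\theta^{r-l'}(\partial_w^{r-l'}u)(\Psi_\xi(z))}{\theta^rh_r(z)}\quad\text{with }r=r_j(z)$$
for $z\in F$, and by zero for $z\notin F$. The denominator has modulus $M_j(z)$, which is bounded below by Lemma 4.

Use (4.8) with $l\in\mathcal L$ and $\ell=r_j(z)-l'$. If $l\ne l'$, the index $\ell+l$ differs from $r_j(z)$ by at least $b$. For $z\in F$ it then lies outside $[r_{j+1},r_{j-1}]$, so (4.6) applies. Consequently,
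$$\mathcal A(\theta^lu_{s,l})(z,l')=\mathbf 1_{\{l=l'\}}e^{\mathrm ils\cdot z}+O(ke^{-T}),\qquad z\in F.\tag{4.9}$$

*Step 3: counting dimensions.* Put $X=ajT\bar r/(8\pi q)$. For $l\in\mathcal L$ and $\tau\in\mathbb Z^q$ with $|\tau|_\infty\le X$, the vector $s=\pi\tau/l$ is allowed in Step 1. The functions
$$g_{\tau,l}(z,l')=\mathbf 1_{\{l=l'\}}e^{\mathrm i\pi\tau\cdot z}$$
are orthonormal in $L^2(Q\times\mathcal L)$, and there are at least $X^q\,\#\mathcal L$ of them.

Let $\Pi$ be the orthogonal projection onto the range of $\mathcal A$. All functions in this range are supported in $F\times\mathcal L$. Hence (4.9) gives
$$\|\Pi g_{\tau,l}\|^2=|F|-\operatorname{dist}(\mathbf 1_Fg_{\tau,l},\operatorname{ran}\mathcal A)^2\ge|F|\big(1-O(k^3e^{-2T})\big)\ge|F|/2.$$
Summing, we obtain $K\ge\operatorname{tr}\Pi\ge X^q\,\#\mathcal L\,|F|/2$. The definition of $j_*$ gives $X^q\ge8K(j\bar r/j_*)^q$, and the lemma follows. ∎

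### 4.3 Proof of Proposition 1

Put $\kappa=1/(2q)$. Call an index $2\le j\le j_*$ *flat* at $z\in Q_0$ if
$$r_j\ge1\quad\text{and}\quad r_{j-1}-r_{j+1}<r_j^{1-\kappa}.$$
Every other index in this range satisfies $r_j\le r_1^\kappa(r_{j-1}-r_{j+1})$. By telescoping,
$$\sum_{j\text{ not flat}}r_j\le2r_1^{1+\kappa}\le Ck^{1+\kappa}.\tag{4.10}$$

For $\bar r\in\{1,2,4,\dots\}$, consider the points at which $j$ is flat and $\bar r\le r_j<2\bar r$. Lemma 5 applies with $b=\lceil2\bar r^{1-\kappa}\rceil$, for which $\lceil\bar r/(2b)\rceil\ge\bar r^\kappa/6$. These points therefore have measure at most
$$\min\{1,(Y/j)^q\}\le\min\{1,Y/j\},\qquad Y=2j_*\bar r^{-1-\kappa/q}.$$
Comparison with an integral gives $\sum_{j\le j_*}\min\{1,Y/j\}\le Y(1+2\log\bar r)$. Hence
$$\int_{Q_0}\sum_{j\text{ flat}}r_j\,dz\le4j_*\sum_{\bar r=1,2,4,\dots}\bar r^{-\kappa/q}(1+2\log\bar r)=C_2j_*.$$
So the sum over flat indices is at most $4C_2j_*$ outside a set of measure $1/4$.

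Lemma 5 with $j=j_*$, $\bar r=1$ and $b=N+1$ shows that $r_{j_*}=0$ on $Q_0$ outside another set of measure at most $1/4$. The remaining part of $Q_0$ has measure at least $0.48$. There $|h_0|=M_{j_*}$, and Lemma 4 together with (4.10) gives
$$-\log|h_0|\le5BkT+T\sum_{j<j_*}r_j\le Ck^{1+\kappa}\log k+4C_2j_*T\le Ck^{m/q}.$$
The last step uses $m/q\ge1+1/q>1+\kappa$. This proves (4.3) for every $U_i(\xi)$, which suffices by Section 4.1. ∎

### 4.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Suppose first that $q<m$. Put $x_0=\Phi_0(0)$, and choose $0<\delta\le1$ so that $|\Phi_0(\delta z)-x_0|_\infty\le\rho/2$ on $Q$. The map
$$\Psi_\xi(z)=\rho^{-1}\Big(\Phi_0(\delta z)-x_0+\varepsilon\sum_\alpha(a\delta)^{|\alpha|}\xi_\alpha z^\alpha\Big)$$
sends $Q$ into $[-1,1]^d$. Let $V$ consist of the functions $\tilde u(y)=u(\operatorname{pr}(x_0+\rho y))$ with $u\in E_k$, normed by $\|u\|_0$. The map $u\mapsto\tilde u$ is injective by analyticity.

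Weyl's law gives the dimension bound, and Lemma 1(a) gives (4.1). By Lemma 1(b), the set $\{|u|<e^{-(B_\eta+1)k}\|u\|_0\}$ has $\mu$-measure less than $\eta$. Since $\operatorname{pr}$ is a submersion, the image of Lebesgue measure on $[-2,2]^d$ under $y\mapsto\operatorname{pr}(x_0+\rho y)$ is at most $C\mu$. Taking $\eta$ small gives (4.2), after enlarging $B$.

By Proposition 1 and the Borel–Cantelli lemma, (4.3) holds almost surely for all large integers $k$. Moreover,
$$\|u\circ\Phi_\xi\|_{L^2(Q)}\ge\delta^{q/2}\|\tilde u\circ\Psi_\xi\|_{L^2(Q)}.$$
The spaces $E_k$ are nested, so enlarging the constant gives (3.1) for all real $k\ge1$.

If $q=m$, condition on $\xi_0$. The Jacobian of $\Phi_\xi$ at $0$ is then a nonzero polynomial in the $\xi_\alpha$ with $|\alpha|=1$. So $\Phi_\xi$ is almost surely a diffeomorphism near $0$, and Lemma 1(b) gives (3.1). ∎

*Proof of Corollary 1.* We use Miller's telescoping argument [25]. Put $\vartheta=m/q\in[1,2)$, $s_i=2^{-i}s_0$ and $a_i=\|e^{-s_i\Delta}v\|_0$. Let $I_i$ be the part of the integral over $[s_{i+1},s_i]$.

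For $s\in[3s_i/4,s_i]$, Sobolev embedding gives
$$\|(I-\Pi_k)e^{-s\Delta}v\|_\infty\le Cs_i^{-m/2}e^{-s_ik^2/8}a_{i+1}.$$
Use $a_i\le\|e^{-s\Delta}v\|_0$, apply (3.1) to $\Pi_ke^{-s\Delta}v$, and average over $s$. This yields
$$a_i\le e^{Ak^\vartheta}\big(4I_i/s_i+Cs_i^{-m/2}e^{-s_ik^2/8}a_{i+1}\big).$$
Take $k=k_i=2^{i/(2-\vartheta)}k_0$, so that $s_ik_i^2=s_0k_0^{2-\vartheta}k_i^\vartheta$. For large $k_0$, the numbers $b_i=e^{-2Ak_i^\vartheta}a_i$ satisfy $b_i\le I_i+b_{i+1}$ for all $i$. They tend to zero, so $b_0\le\sum_iI_i$. ∎

## 5 Upper Bounds Analysis

Write $\lambda=\lambda_n$ and define $k$ by $e^{-tk^2}=\lambda$. Thus $k^2=(1+o(1))\log n/(\beta t)$. We split the error as
$$f_{D,\lambda}-f^*=\mathcal E-(f^*-\Pi_kf^*),\qquad\mathcal E=f_{D,\lambda}-\Pi_kf^*\in\mathcal H_t.$$
Choose $L=\lceil C_3\log n\rceil$ so that $C_te^{-cL}\le\lambda$ in Lemma 2, and put
$$d_n=\min\{\dim E_{k+1},\,(L+1)^q\}.$$

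### 5.1 Bounding approximation error

Assumption 2 directly gives
$$\|f^*-\Pi_kf^*\|_\gamma\le R\lambda^{(\beta-\gamma)/2},\qquad\sqrt\lambda\,\|\Pi_kf^*\|_1\le R\lambda^{\beta/2}\le Rn^{-1/2}.\tag{5.1}$$
Since $\lambda^{\beta/2}=n^{-1/2}(\log n)^{-m/2}$, inequality (2.2) also gives
$$\|f^*-\Pi_kf^*\|_{C^r}\le Ck^rn^{-1/2}.\tag{5.2}$$
In particular, the approximation error is $O(n^{-1/2})$ at every point, whatever the input distribution.

### 5.2 Bounding estimation error

We first work conditionally on the inputs $\mathbf x=(x_1,\dots,x_n)$.

**Lemma 6.** *For large $n$, both $\mathbb E[\|\mathcal E\|_D^2\mid\mathbf x]$ and $\mathbb E[\lambda\|\mathcal E\|_1^2\mid\mathbf x]$ are at most $(\sigma\sqrt{d_n}+C)^2/n$.*

*Proof.* Let $\boldsymbol\eta=(y_i-f^*(x_i))_i$ and $\mathbf b=((f^*-\Pi_kf^*)(x_i))_i$. Then
$$\mathcal E=g_\lambda(T_D)S^*\boldsymbol\eta+g_\lambda(T_D)S^*\mathbf b-\big(I-g_\lambda(T_D)T_D\big)\Pi_kf^*.$$
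Let $s_i$ be the eigenvalues of $T_D$. By (2.3), the squared singular values of $Sg_\lambda(T_D)S^*$ and of $\sqrt\lambda\,g_\lambda(T_D)S^*$ are bounded by $\min\{1,s_i/\lambda\}$.

Measure each of the three terms in either $\|\cdot\|_D$ or $\sqrt\lambda\|\cdot\|_1$. The second is $O(n^{-1/2})$ by (5.2). The third is $O(n^{-1/2})$ by (2.3) and (5.1). The first has conditional mean square at most $\frac{\sigma^2}n\sum_i\min\{1,s_i/\lambda\}$.

For any operator $S'$, the Eckart–Young theorem gives
$$\sum_i\min\{1,s_i/\lambda\}\le\operatorname{rank}S'+\lambda^{-1}\|S-S'\|_{HS}^2.$$
The squared Hilbert–Schmidt norm is the average of the squared norms of the $n$ coordinate functionals. For $S'=S\Pi_{k+1}$, it is at most $Ck^{2m}e^{-t(k+1)^2}\le\lambda$ by (2.2). For $S'f=(P_Lf(z_i))_i$, where $\Phi(z_i)=x_i$, it is at most $\lambda^2$. So the sum is at most $d_n+1$, and the triangle inequality completes the proof. ∎

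To pass from the sample to $\nu$, we use the stability argument for least squares from [6].

**Lemma 7.** *For large $n$, with probability at least $1-\exp(-n^{1/3})$,*
$$\|f\|_{L^2(\nu)}\le(1+n^{-1/4})\|f\|_D+3\lambda\|f\|_1\qquad\text{for all }f\in\mathcal H_t.\tag{5.3}$$

*Proof.* Expansion in Legendre polynomials and Assumption 3 give
$$\sup_Qp^2\le\Theta\,\mathbb Ep(z)^2\quad\text{for }p\in\mathcal P_L,\qquad\Theta=(L+1)^{2q}/c_0.$$
By the matrix Chernoff inequality [27], the bound $\frac1n\sum_ip(z_i)^2\ge(1-\epsilon)\mathbb Ep(z)^2$ therefore holds for all $p\in\mathcal P_L$, except with probability $(L+1)^q\exp(-\epsilon^2n/(2\Theta))$.

Take $\epsilon=n^{-1/4}$ and $p=P_Lf$. The claim follows from $(1-\epsilon)^{-1/2}\le1+\epsilon$ and $\sup_Q|f\circ\Phi-P_Lf|\le\lambda\|f\|_1$. ∎

### 5.3 Proof of Theorem 2

The event (5.3) depends only on $\mathbf x$, and $\|\cdot\|_{L^2(\nu)}\le C\|\cdot\|_1$. By Lemma 6, its complement contributes at most $C\exp(-n^{1/3})d_n/(n\lambda)=o(1/n)$ to $\mathbb E\|\mathcal E\|_{L^2(\nu)}^2$. Since $d_n\to\infty$, Lemmas 6 and 7 give
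$$\mathbb E\|\mathcal E\|_{L^2(\nu)}^2\le(1+o(1))\,\sigma^2d_n/n.$$
Together with (5.2) and (2.1), this proves (i).

Now let $\Phi$ be observable, and put $Z=\|\mathcal E\|_{L^2(\nu)}+\sqrt\lambda\,\|\mathcal E\|_1$. We have shown that $\mathbb EZ^2\le C(\log n)^{m/2}/n$. The high frequencies satisfy
$$\|\mathcal E-\Pi_k\mathcal E\|_{C^r}\le Ck^{r+m}Z,\qquad\|\mathcal E-\Pi_k\mathcal E\|_\gamma\le\lambda^{-\gamma/2}Z.$$
For the low frequencies, (3.1) and the first of these bounds with $r=0$ give
$$\|\Pi_k\mathcal E\|_0\le c_0^{-1/2}e^{Ak^{m/q}}\|\Pi_k\mathcal E\|_{L^2(\nu)}\le Ck^me^{Ak^{m/q}}Z.$$
Using $\|\Pi_k\mathcal E\|_\gamma\le\lambda^{-\gamma/2}\|\Pi_k\mathcal E\|_0$ and (2.2), we obtain
$$\|\mathcal E\|_\gamma\le C\lambda^{-\gamma/2}k^me^{Ak^{m/q}}Z,\qquad\|\mathcal E\|_{C^r}\le Ck^{r+2m}e^{Ak^{m/q}}Z.$$
Square these bounds, take expectations, and add (5.1) or (5.2). Substituting $k^2=(1+o(1))\log n/(\beta t)$ gives (ii) and (iii), with powers of $\log n$ absorbed into the exponential. ∎

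## 6 Lower Bound Analysis

The two parts of Theorem 3 use opposite properties of the piece. Part (i) uses observability to find many coefficients that affect the data. Part (ii) uses a single function that the data can hardly detect. We construct that function first. For $q=m$ its existence is known [17].

**Lemma 8.** *Let $\Phi$ be a generator with $\Phi(Q)\ne\mathcal M$. There is $A'>0$ such that, for every large $k$, some $u\in E_k$ satisfies*
$$\|u\|_0=1,\qquad\sup_{\Phi(Q)}|u|\le\exp(-A'k^{m/q}).$$

*Proof.* Suppose that $q<m$. By (2.1), we have $(L+1)^q<\dim E_k$ for $L=\lfloor c'k^{m/q}\rfloor$ with $c'$ small. Some unit vector $u\in E_k$ therefore has $P_Lu=0$. Lemma 2 bounds it on $\Phi(Q)$ by $Ce^{Bk-cL}$, which suffices because $m/q>1$.

Suppose that $q=m$. Choose $x_0\notin\Phi(Q)$ and let $u=\Pi_kH_{1/k}(x_0,\cdot)$. We use the Gaussian bound
$$H_s(x,x')\le Cs^{-m/2}\exp\big(-\operatorname{dist}(x,x')^2/(5s)\big),\qquad0<s\le1,$$
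from [22]. It shows that $H_{1/k}(x_0,\cdot)\le Ck^{m/2}e^{-ck}$ on $\Phi(Q)$. By Cauchy–Schwarz, the frequencies above $k$ contribute at most
$$e^{-k/2}\sup_xH_{1/(2k)}(x,x)\le Ck^{m/2}e^{-k/2}.$$
Finally, $\|u\|_0\ge\int u\,d\mu=1$, so normalizing $u$ proves the claim. ∎

*Proof of Theorem 3.* (i) Define $k$ by
$$\beta tk^2+2Ak^{m/q}=\log n-(m+3)\log\log n,$$
and put $K=\dim E_k=O((\log n)^{m/2})$. By (3.1), $E_k$ has a basis $u_1,\dots,u_K$ that is orthonormal in $L^2(\nu)$. Let $h=n^{-1/2}\log n$. For $\theta\in[-h,h]^K$, the function $f_\theta=\sum_i\theta_iu_i$ satisfies
$$\|f_\theta\|_\beta^2\le c_0^{-1}e^{\beta tk^2+2Ak^{m/q}}Kh^2=o(1).$$
It therefore meets Assumption 2 for large $n$.

Give the $\theta_i$ independent priors with density $h^{-1}\cos^2(\pi\theta_i/(2h))$ on $[-h,h]$. This prior has Fisher information $\pi^2/h^2$, and the sample has Fisher information $n/\sigma^2$ for each $\theta_i$. The van Trees inequality [12] bounds the Bayes risk of a coordinate below by the reciprocal of their sum. Apply it to each $\theta_i$, conditionally on the others. Bessel's inequality in $L^2(\nu)$ then gives
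$$\mathfrak R_n(\nu)\ge\frac K{n/\sigma^2+\pi^2/h^2}=(1-o(1))\frac{\sigma^2K}n.$$
If $q>m/2$, then $k^2=(1+o(1))\log n/(\beta t)$. If $q\le m/2$, then $k^{m/q}$ has order $\log n$. In both cases (2.1) gives the stated bound.

(ii) Now define $k$ by
$$\beta tk^2+2A'k^{m/q}=\log n,$$
and take $u$ from Lemma 8. Put
$$f_\pm=\pm c_1e^{-\beta tk^2/2}u,\qquad c_1=\min\{R,\sigma/2\}.$$
Both functions meet Assumption 2. The Kullback–Leibler divergence between the two laws of the sample is
$$\frac n{2\sigma^2}\|f_+-f_-\|_{L^2(\nu)}^2\le\frac{2c_1^2}{\sigma^2}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument [28, Chapter 2] shows that, under one of the two laws, any estimator has $L^2(\mu)$ error at least $\|f_+-f_-\|_0/2$ with probability at least $1/4$. Hence
$$\mathfrak R_n(\mu)\ge\tfrac14c_1^2e^{-\beta tk^2}.$$

If $q>m/2$, write $e^{-\beta tk^2}=n^{-1}e^{2A'k^{m/q}}$ and use $k^2=(1+o(1))\log n/(\beta t)$. If $q=m/2$, then $k^2=\log n/(\beta t+2A')$. If $q<m/2$, then $k^2\le(\log n/(2A'))^{2q/m}$. These give the three bounds. ∎

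## References

1. F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity* 23, 2007.
2. G. Blanchard and N. Mücke. Kernel regression, minimax rates and effective dimensionality: beyond the regular case. arXiv:1611.03979.
3. A. Brudnyi. Bernstein type inequalities for restrictions of polynomials to complex submanifolds of $\mathbb C^N$. arXiv:1612.08736.
4. N. Burq and I. Moyano. Propagation of smallness and control for heat equations. *J. Eur. Math. Soc.* 25, 2023. arXiv:1912.07402.
5. X. Chen and S. Huang. Fractal Remez inequality on the sphere and observability of the heat equation. arXiv:2607.26904.
6. A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.
7. D. Coman and E. Poletsky. Transcendence measures and algebraic growth of entire functions. *Invent. Math.* 170, 2007.
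8. L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.
9. H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.* 93, 1988.
10. L. Ein, O. Küchle and R. Lazarsfeld. Local positivity of ample line bundles. *J. Differential Geom.* 42, 1995.
11. S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* 21, 2020.
12. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
13. A. W. Green, K. Le Balc'h, J. Martin and M.-A. Orsoni. On the dimension of observable sets for the heat equation. arXiv:2407.20954.
14. W. K. Hayman. The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.* 17, 1974.
15. L. Hörmander. *Linear Partial Differential Operators*. Springer, 1963.
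16. B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.
17. D. Jerison and G. Lebeau. Nodal sets of sums of eigenfunctions. In *Harmonic Analysis and Partial Differential Equations*, Univ. Chicago Press, 1999.
18. S. Kadyrov and M. Lawrence. Bernstein–Walsh inequalities in higher dimensions over exponential curves. arXiv:1412.1668.
19. D. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011.
20. Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022.
21. G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20, 1995.
22. P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 1986.
23. C. Ma, R. Pathak and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51, 2023.
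24. A. McRae, J. Romberg and M. Davenport. Sample complexity and effective dimension for regression on manifolds. *NeurIPS*, 2020.
25. L. Miller. A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. *Discrete Contin. Dyn. Syst. Ser. B* 14, 2010.
26. K. D. Phung, G. Wang and Y. Xu. Impulse output rapid stabilization for heat equations. *J. Differential Equations* 263, 2017.
27. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
28. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
29. W. Xia, J. Jiang and L. Shi. Diffusion-based semi-supervised spectral algorithm for regression on manifolds. arXiv:2410.14539.
30. W. Xia and L. Shi. Spectral algorithms on manifolds through diffusion. arXiv preprint, March 2024.
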